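# A sharp lower bound for the distance between spline and kernel estimates under nonuniform designs

Claude

*Autonomous unpublished manuscript*

For equally spaced data, Messer (1991) matched the bias and covariance of a cubic spline estimate very closely with those of a kernel estimate. We determine the designs to which such a comparison extends. We treat splines of order $m\ge2$ on $[0,1]^d$, $2m>d$, with bandwidth $b$ and with design points that follow a smooth positive density $\rho$ to within $o(b^3)$. The competing kernels have one smooth, exponentially decaying shape, which may be smoothly warped and reweighted in a different way at every point. Uniformly on an interior cube, the least relative standard deviation of the difference between the two estimates is $(R+o(1))b^2$, with an explicit constant $R$ depending on two derivatives of $\rho$. We find all densities with $R=0$. For these, only a discretization error and an exponentially small term remain. For the cubic spline they are the densities $(\text{quadratic})^{-4}$, and we give their kernels in closed form, including boundary terms.

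*Key words and phrases.* Smoothing spline, equivalent kernel, lower bound, Möbius transformation.

## 1. Introduction

Suppose that $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the $x_i$ are spread over $\Omega=[0,1]^d$ with density $\rho$. The spline estimate $\hat f$ of order $m$ minimizes

$$\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\lambda J(g,g),\qquad J(g_1,g_2)=\int_\Omega\nabla^mg_1\cdot\nabla^mg_2,\tag{1.1}$$

over the Sobolev space $H^m(\Omega)$. For $m=2$ this is the cubic spline when $d=1$, and the thin plate spline on the square when $d=2$. We compare it with a kernel estimate $\tilde f$, writing

$$\hat f(x)=\frac1n\sum_iW(x,x_i)y_i,\qquad \tilde f(x)=\frac1n\sum_iK(x,x_i)y_i .$$

Throughout,

$$b=\lambda^{1/(2m)},\qquad q=\rho^{-1/(2m)},$$

and $k$ is the function on $\mathbb R^d$ with Fourier transform $(1+|\omega|^{2m})^{-1}$.

For the cubic spline, Silverman (1984) showed that away from the boundary

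$$W(x,t)\approx\frac1{bq(t)\rho(t)}\,k\Big(\frac{t-x}{bq(t)}\Big).\tag{1.2}$$

Messer (1991) pointed out that his error bound is too coarse for comparing biases. For equally spaced data, with $n\lambda\to\infty$ and a criterion slightly modified at the ends, she compared biases and covariances up to relative errors of order $1/n$ and an additional boundary term. Her Fourier method is tied to equal spacing. Messer and Goldstein (1993) and Schwarz and Krivobokova (2016) carry the uniform case further.

For other designs, later work takes two routes. Nychka (1995) and Eggermont and LaRiccia (2006) use a Green's function in place of a kernel. Abramovich and Grinshtein (1999) and Wang, Du and Shen (2013) obtain an explicit kernel as the leading asymptotic term of that Green's function; in the latter paper it is determined up to factors $1+O(b)$. These results are upper bounds, and we know of no lower bound valid for all kernels. They leave open whether a better kernel would restore the accuracy found for equal spacing.

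We show that, within the broad class of kernels defined in Section 2, the answer is usually no. Consider the cubic spline with $x_i$ at the quantiles of a smooth positive $\rho$, and let $nb^3\to\infty$. On an interior interval $U$,

$$\inf_K\ \sup_{x\in U}\frac{\operatorname{sd}(\hat f(x)-\tilde f(x))}{\operatorname{sd}\hat f(x)}=\Big\{c_*\operatorname*{osc}_U\big(qq''-\tfrac12q'^2\big)+o(1)\Big\}\lambda^{1/2},\tag{1.3}$$

where $c_*\approx0.0684$ and osc denotes maximum minus minimum. The derivative of $qq''-\frac12q'^2$ is $qq'''$, so the constant vanishes exactly when $q$ is quadratic on $U$. Otherwise the relative error is of order $\lambda^{1/2}$, which exceeds even $n^{-1/2}$ when $n\lambda\to\infty$. A lower bound of the same order holds for the worst case difference of the biases. When $q$ is quadratic on $[0,1]$, Messer's accuracy is recovered. In higher dimensions a second family of exceptional designs appears.

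The method rests on the covariance of $\Delta^m$ under Möbius maps. This is classical; see Bol (1949) for $d=1$ and Gazzola, Grunau and Sweers (2010) in general. Related changes of variable for beams are due to Gottlieb (1987). A Möbius map makes any design uniform to first order at a given point. What remains at second order is a curvature, and our main step is to show that no admissible warping of a kernel can imitate a change in it. The classification of the metrics for which this curvature is constant is known in geometry [Cartan (1938), Takagi (1975), Espinar (2008), Li, Qing and Wang (2015)]. We include a short version of Cartan's argument that covers every $d$.

Section 2 defines the kernels, and Section 3 states the assumptions and theorems. The proofs are in Section 4. Section 5 comments on their scope.

## 2. The kernel estimators

Fix a closed cube $U$ in the interior of $\Omega$. For $M\ge1$, let $\mathcal K(M)$ consist of the kernels

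$$K(x,t)=b^{-d}\,a(x,t)\,h\big(\theta(x,t)/b\big),\qquad x\in U,\ t\in\Omega,\tag{2.1}$$

where $a$ and $h$ are real valued, $\theta$ takes values in $\mathbb R^d$, and:

1. for each $x$, both $a(x,\cdot)$ and $\theta(x,\cdot)$ have $C^{2m+1}(\Omega)$ norm at most $M$;
2. $\theta(x,x)=0$ and $|\theta(x,t)|\ge|t-x|/M$;
3. $e^{|u|/M}\nabla^jh(u)$ has $L^2(\mathbb R^d)$ norm at most $M$ for $0\le j\le m$.

The three functions may depend in any way on $n$, $\lambda$ and the design, and no regularity in $x$ is required. The class allows (1.2), bandwidths depending on $x$ or on $t$, transformations of the design axis, smooth quadrature weights and bounded renormalization at each $x$. The essential restriction is that one shape $h$ serves at all points.

A *Möbius map* $\gamma$ is a composition of similarities and the inversion $v\mapsto v/|v|^2$. Its derivative is a positive scalar $|\gamma'|$ times an orthogonal matrix. Put

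$$\gamma^*q=(q\circ\gamma)/|\gamma'|.$$

We call $\rho$ *exceptional* on a set if $q$ has one of the following forms there:

$$q(x)=c_2|x|^2+c_1\cdot x+c_0,\qquad\text{or}\qquad q=\gamma^*\big(c\operatorname{dist}(\cdot,L)\big).\tag{2.2}$$

Here $c>0$, $\gamma$ is a Möbius map, and $L$ is a linear subspace of codimension at least 2. The second form requires $d\ge2$.

For the cubic spline, examples are the truncated Student density with seven degrees of freedom and the densities proportional to $(1+x)^{-4}$ and $(1+x)^{-8}$. For the thin plate spline, an example of the second form is $\rho\propto|x-z_1|^{-4}|x-z_2|^{-4}$ with distinct $z_1,z_2\notin\Omega$.

When $d=1$ the kernels for exceptional designs are explicit. Let $q$ be quadratic with discriminant $\kappa=c_1^2-4c_0c_2$, and let $\phi'=1/q$. For small $b$, define $h$ and $K^0$ by

$$\hat h(\omega)=\Big\{1+\prod_{j=1}^m\big(\omega^2+(j-\tfrac12)^2\kappa b^2\big)\Big\}^{-1},$$

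$$K^0(x,t)=\frac{\{q(x)q(t)\}^{m-1/2}}b\,h\Big(\frac{\phi(t)-\phi(x)}b\Big).\tag{2.3}$$

This kernel lies in $\mathcal K(M)$ for a suitable $M$.

To treat the ends $e=0,1$, let $v_e(x)$ be the vector with entries $v_{e,j}(x)=\partial_t^jK^0(x,t)|_{t=e}$, $m\le j<2m$. Let $N_e$ be the matrix with entries $v_{e,j}^{(i)}(e)$, $m\le i,j<2m$. Values at $x=e$ are limits from inside $[0,1]$. We shall see that $N_e$ is invertible for small $b$. Put

$$K^1(x,t)=K^0(x,t)-\sum_{e=0,1}v_e(t)^TN_e^{-1}v_e(x).\tag{2.4}$$

**Remark 1.** For $m=2$,

$$h(u)=e^{-\alpha|u|}\,\frac{\beta\cos\beta u+\alpha\sin\beta|u|}{4\alpha\beta(\alpha^2+\beta^2)},$$

where $\alpha,\beta>0$ satisfy $\alpha^2-\beta^2=\frac54\kappa b^2$ and $(\alpha^2+\beta^2)^2=1+\frac9{16}\kappa^2b^4$. If also $q\equiv1$, then $bK^1$ is the kernel (2.6) of Messer (1991).

## 3. Assumptions and results

The following are in force throughout.

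**Assumption 1.** The integers $m$ and $d$ satisfy $m\ge2$ and $2m>d$.

**Assumption 2.** The errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$.

**Assumption 3.** The probability density $\rho$ is positive and belongs to $C^{2m+1}(\Omega)$.

**Assumption 4.** There is a partition of $\Omega$ into sets $\Omega_i$ with $\int_{\Omega_i}\rho=1/n$ and $|t-x_i|\le\tau_n$ for $t\in\Omega_i$.

**Assumption 5.** As $n\to\infty$, $b\to0$ and $\tau_n=o(b^3)$.

For quantile designs on the line, $\tau_n=O(1/n)$, so Assumption 5 follows from Messer's conditions $\lambda\to0$, $n\lambda\to\infty$. In any dimension, if $\tau_n=O(n^{-1/d})$, it admits the usual bandwidth $n^{-1/(4m+d)}$ for functions with $2m$ derivatives.

We use two measures of discrepancy. The first is

$$S_n(K)=\sup_{x\in U}\frac{\operatorname{sd}(\hat f(x)-\tilde f(x))}{\operatorname{sd}\hat f(x)}.$$

The two covariance functions differ at $(x,x')$ by at most $(2S_n+S_n^2)\operatorname{sd}\hat f(x)\operatorname{sd}\hat f(x')$.

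For the second we follow Messer in using the asymptotic bias $\tilde B(x)=\int K(x,t)f(t)\rho(t)\,dt-f(x)$ of the kernel estimate. Put

$$B_n(K)=\frac{b^{d/2}}\lambda\ \sup_{x\in U}\ \sup_{\|f\|_{H^{2m}}\le1}\big|E\hat f(x)-f(x)-\tilde B(x)\big|.$$

This is also a relative error, since $\lambda b^{-d/2}$ is the order of the largest interior bias over this ball.

We now define the constant. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. Let $\mathcal T$ be the finite dimensional space of functions

$$pk+V\cdot\nabla k,$$

where $p$ is a polynomial of degree at most 2 and $V$ is a polynomial vector field of degree at most 3 with $V(0)=0$. These are the changes in $k$ that reweighting and warping can produce at order $b^2$. For a symmetric $d\times d$ matrix $A$, put

$$k_A=m\,k*\big((u^TAu)\,k\big),\qquad \|A\|_*=\operatorname{dist}(k_A,\mathcal T)/\|k\|.$$

Proposition 4.3 shows that $\|\cdot\|_*$ is a norm. The design enters through the matrix

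$$P=q\,\nabla^2q-\tfrac12|\nabla q|^2I.\tag{3.1}$$

For $d\ge3$ this represents the Schouten tensor of the metric $q^{-2}|dx|^2$. With $A$ ranging over symmetric matrices and $Q$ over orthogonal ones, let

$$R=\min_A\ \max_{x\in U}\ \min_Q\ \|P(x)-Q^TAQ\|_*.\tag{3.2}$$

**Theorem 3.1.** *For every $M$ and every sequence of kernels in $\mathcal K(M)$,*

$$\liminf_{n\to\infty}\,b^{-2}S_n(K)\ge R.$$

*If $M$ is large enough, there is a sequence in $\mathcal K(M)$ with $b^{-2}S_n(K)\to R$. For the cubic spline, $R=c_*\operatorname{osc}_UP$ with $c_*=\frac12(50725/2711472)^{1/2}$.*

The obstruction also appears in the bias alone.

**Theorem 3.2.** *If $R>0$, then $\liminf b^{-2}B_n(K)>0$ for every $M$ and every sequence in $\mathcal K(M)$. The same holds if $\tilde B$ is replaced by the exact bias of $\tilde f$.*

Next we identify the designs that escape these bounds.

**Theorem 3.3.** *We have $R=0$ if and only if $\rho$ is exceptional on $U$. If $\rho$ is exceptional on a neighborhood of $U$, then for some $M$ and $c>0$ there are kernels in $\mathcal K(M)$ with*

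$$S_n(K)+B_n(K)=O(\tau_n/b+e^{-c/b}).$$

**Theorem 3.4.** *Let $d=1$, let $q$ be quadratic on $[0,1]$, and let $\int_0^{x_i}\rho=(i-\frac12)/n$. For some $c>0$, with $r_n=(nb)^{-2}+e^{-c/b}$, both $K^0$ and $K^1$ satisfy $S_n+B_n=O(r_n)$.*

*For $K^1$ the bound on $S_n$ holds with $[0,1]$ in place of $U$. Moreover, uniformly over $x\in[0,1]$ and $\|f\|_{H^{2m}}\le1$,*

$$E\hat f(x)-f(x)-\tilde B(x)=O(\lambda^{1/2}r_n),\qquad E\tilde f(x)-f(x)-\tilde B(x)=O((nb)^{-2}).$$

**Remark 2.** If $n\lambda\to\infty$ and $\lambda$ decays at least as fast as some power of $n$, then $r_n=o(1/n)$. Thus, for these bandwidths and quantile designs, some kernel of the form (2.1) achieves $S_n=O(1/n)$ if $q$ is quadratic on $[0,1]$, and none does if $q$ fails to be quadratic on $U$. The same is true of $B_n$.

## 4. Proofs of theorems

Constants $c,C>0$ may change from line to line, but do not depend on $n$ or $x$, and $n$ is taken large. Let $\mu$ be the measure with density $\rho$ and $\mu_n$ the empirical measure of the design. Their $L^2$ norms are $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu_n}$. Put

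$$\|g\|_b^2=\sum_{j=0}^mb^{2j}\int_\Omega|\nabla^jg|^2.$$

The interpolation and Sobolev inequalities give

$$\|g\|_b^2\asymp\|g\|_\mu^2+\lambda J(g,g),\qquad \sup|g|\le Cb^{-d/2}\|g\|_b.\tag{4.1}$$

The function $W_x=W(x,\cdot)$ and the Green's function $G_x$ are characterized by

$$\int W_xg\,d\mu_n+\lambda J(W_x,g)=g(x)=\int G_xg\,d\mu+\lambda J(G_x,g),\qquad g\in H^m(\Omega).\tag{4.2}$$

Call a family $g_x$ *localized* if

$$\sum_{j=0}^mb^{2j}\int_\Omega e^{c|t-x|/b}|\nabla^jg_x(t)|^2dt\le Cb^{-d}.$$

Finally, let $\eta_n$ be the least number with $|\int g_1g_2\,d(\mu_n-\mu)|\le\eta_n\|g_1\|_b\|g_2\|_b$ for all $g_1,g_2$.

**Proposition 4.1.**

(a) *We have $\big|\|g\|_{\mu_n}-\|g\|_\mu\big|\le C(\tau_n/b)\|g\|_b$ and $\eta_n\le C\tau_n/b$. For the design of Theorem 3.4, $\eta_n\le C(nb)^{-2}$.*

(b) *The families $W_x$ and $G_x$, $x\in\Omega$, are localized. Also*

$$\|W_x-G_x\|_b\le C\eta_nb^{-d/2},\qquad \|W_x\|_{\mu_n}\ge cb^{-d/2}.$$

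(c) *For $x\in U$,*

$$\Big|E\hat f(x)-\int G_xf\,d\mu\Big|\le C\lambda b^{-d/2}(\eta_n+e^{-c/b})\|f\|_{H^{2m}}.$$

*Proof.* (a) Let $\bar g=g(x_i)$ on $\Omega_i$, so that $\int g_1g_2\,d\mu_n=\int\bar g_1\bar g_2\,d\mu$. Cut $\Omega$ into equal cubes of side between $\tau_n$ and $2\tau_n$. On the union $\Omega'$ of a cube and its neighbors, the Sobolev and Poincaré inequalities give

$$(\operatorname{osc}_{\Omega'}g)^2\le C\sum_{j=1}^m\tau_n^{2j-d}\int_{\Omega'}|\nabla^jg|^2 .$$

Summing yields $\|\bar g-g\|_\mu\le C(\tau_n/b)\|g\|_b$, and the first two claims follow. For the third, apply the midpoint rule error bound $Cn^{-2}\int|\varphi''|$ to the composition $\varphi$ of $g_1g_2$ with the quantile function.

(b) By (a) and (4.1), both quadratic forms in (4.2) are equivalent to $\|\cdot\|_b^2$. We use exponential weights in the manner of Combes and Thomas (1973). Let

$$\psi(t)=c_0(1+|t-x|^2/b^2)^{1/2},\qquad g=e^\psi W_x,$$

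and test (4.2) with $e^\psi g$. For $j\ge1$ we have $|\nabla^j\psi|\le Cc_0b^{-j}$. By Leibniz's rule the left side is therefore at least $(c-Cc_0)\|g\|_b^2$. The right side is $e^{c_0}g(x)\le Cb^{-d/2}\|g\|_b$. Taking $c_0$ small proves localization, and the proof for $G_x$ is the same.

Subtracting the two identities in (4.2) gives

$$\int(W_x-G_x)g\,d\mu_n+\lambda J(W_x-G_x,g)=\int G_xg\,d(\mu-\mu_n).$$

Take $g=W_x-G_x$ to bound the difference. Localization and $\int G_x\,d\mu=1$ imply $\|G_x\|_\mu\ge cb^{-d/2}$, and the last claim follows.

(c) By (4.2), the difference equals $-\lambda J(g,f)$ with $g=W_x-G_x$. Let $\zeta$ be a smooth cutoff, equal to 1 near $U$ and supported inside $\Omega$. Then $J(\zeta g,f)=\int\zeta g\,(-\Delta)^mf$, which is bounded using (b). The term $J((1-\zeta)g,f)$ is exponentially small by localization. $\square$

We may assume that $K_x=K(x,\cdot)$ is localized for $K\in\mathcal K(M)$. Indeed, by conditions 1 and 2, $\theta(x,\cdot)$ is a diffeomorphism with uniform bounds on a ball of fixed radius about $x$. By condition 3 and Sobolev's inequality, $|h(u)|\le Ce^{-|u|/M}$. Cutting $a(x,\cdot)$ off smoothly inside that ball thus changes $K$ uniformly by $O(e^{-c/b})$, and likewise $S_n$ and $B_n$. Localization then follows by a change of variables.

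We next choose coordinates adapted to the design. For every Möbius map,

$$\Delta^m\big(|\gamma'|^{d/2-m}\,g\circ\gamma\big)=|\gamma'|^{d/2+m}\,(\Delta^mg)\circ\gamma.\tag{4.3}$$

This is immediate for similarities, and for the inversion it is the polyharmonic Kelvin transformation [Gazzola, Grunau and Sweers (2010)]. Given $x\in U$, put

$$\beta=\tfrac12\nabla q(x),\qquad N(v)=1-2\beta\cdot v+|\beta|^2|v|^2,\qquad\gamma_x(v)=x+q(x)\frac{v-|v|^2\beta}{N(v)}.$$

This is a Möbius map with $|\gamma_x'|=q(x)/N$. Taylor's formula gives

$$q_x(v):=\gamma_x^*q(v)=1+\tfrac12v^TP(x)v+O(|v|^3).\tag{4.4}$$

Fix a small $r>0$ and a smooth radial cutoff $\chi$, equal to 1 on $|v|\le r$ and supported in $|v|<2r$. Define

$$\chi_x(v)=\chi(v)\{q(x)|\gamma_x'(v)|\}^{d/2-m},\qquad Z_xg(u)=b^d\chi_x(bu)\,g(\gamma_x(bu)),$$

and put $\Gamma_x=Z_xG_x$ and $\Lambda_x=Z_xK_x$.

Some facts about $k$ will be needed. Its Fourier transform is analytic in a strip, and a shift of contour shows that $k$ satisfies condition 3 for some $M$. So do its convolution powers and each $k_A$. Let $D=u\cdot\nabla$. The transforms of $Dk$ and $D^2k$ are polynomials in $\hat k$ without constant term. Hence $k$, $Dk$ and $D^2k$ are bounded and continuous.

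**Proposition 4.2.** *Uniformly in $x\in U$, $\|\Gamma_x-k-b^2k_{P(x)}\|=o(b^2)$. If $K_x$ is localized, then*

$$S_n(K)=(1+o(1))\sup_{x\in U}\|\Lambda_x-\Gamma_x\|/\|k\|+o(b^2).\tag{4.5}$$

*Proof.* Inside $\Omega$ we have $\lambda(-\Delta)^mG_x+\rho G_x=\delta_x$. By (4.3),

$$(-\Delta)^m\Gamma_x+q_x(bu)^{-2m}\Gamma_x=\delta_0+O(e^{-c/b})\quad\text{in }H^{-m}(\mathbb R^d).\tag{4.6}$$

The error comes from derivatives of the cutoff. It is supported in $|u|\ge r/b$, where localization applies. Therefore

$$\Gamma_x=k+k*\{(1-q_x(b\,\cdot)^{-2m})\Gamma_x\}+O(e^{-c/b})\quad\text{in }L^2.$$

By (4.4), $b^{-2}(1-q_x(bu)^{-2m})$ is bounded in absolute value by $C|u|^2$ and tends locally uniformly to $m\,u^TP(x)u$. Since $e^{c|u|}\Gamma_x$ is bounded in $L^2$, we obtain first $\Gamma_x=k+O(b^2)$ and then the expansion.

The ratio defining $S_n$ is $\|W_x-K_x\|_{\mu_n}/\|W_x\|_{\mu_n}$. By Proposition 4.1, replacing $W_x,\mu_n$ by $G_x,\mu$ changes each norm by $o(b^{2-d/2})$. For localized $g_x$, a change of variables gives

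$$\|Z_xg_x\|=(1+o(1))\,b^{d/2}q(x)^{d/2-m}\|g_x\|_\mu+o(b^2).$$

Here we use that the region $|v|>b^{1/2}$ is negligible, and that $|\gamma_x'|^{-2m}=(1+o(1))\rho\circ\gamma_x$ on its complement. This proves (4.5). $\square$

The next proposition separates curvature from warping.

**Proposition 4.3.** *The space $\mathcal T$ consists of the functions $pk+s|u|^{-2}Dk$, where $\deg p\le2$ and the polynomial $s$ has only terms of degrees 2, 3 and 4. Further:*

(a) *such a function determines $p$ and $s$;*

(b) *$k_A\in\mathcal T$ only if $A=0$;*

(c) *for $d=1$ and $m=2$, $\|1\|_*^2=50725/2711472$.*

*Proof.* Since $k$ is radial, $V\cdot\nabla k=(u\cdot V)|u|^{-2}Dk$. This gives the description, with $s=u\cdot V$.

(a) Suppose $pk+s|u|^{-2}Dk=0$ with $s\ne0$. Far out on a suitable ray this is a nonsingular first order linear equation, so $k$ does not change sign outside some ball. For small $z$,

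$$\int\cosh(zu_1)k(u)\,du=\{1+(-1)^mz^{2m}\}^{-1}.$$

The Taylor series of the right side has radius of convergence 1. By monotone convergence outside the ball, the integral converges absolutely for $0<z<1$. It is therefore analytic in $|\operatorname{Re}z|<1$. But for $m\ge2$ the right side has a pole in that strip. Hence $s=0$, and then $p=0$.

(b) Split $A$ into a multiple of $I$ and a traceless part, and expand in spherical harmonics. It suffices to rule out an identity

$$k_A=\alpha_1Yk+\alpha_2YDk+\alpha_3(Au)\cdot\nabla k+\alpha_4(\operatorname{tr}A)k,\qquad Y(u)=u^TAu,\tag{4.7}$$

in which either $A=I$ or $A$ is traceless and nonzero. Indeed, in either case $k_A$ is $Y$ times a radial function, and the right side describes the projection of $\mathcal T$ on such functions.

Put $z=|\omega|^2$ and $\xi=\hat k=(1+z^m)^{-1}$, so that $D\xi=-2m\xi(1-\xi)$. Let $e=d-2$ if $A=I$, and $e=-2$ if $A$ is traceless. The transform of $Yk$ is $-Y(\omega)z^{-2}\Phi(\xi)$, where

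$$\Phi(\xi)=D(D+e)\xi=-2m\,\xi(1-\xi)(4m\xi+e-2m).$$

The transforms of $k_A$, $YDk$ and $(Au)\cdot\nabla k$ are, respectively,

$$-mYz^{-2}\xi\Phi,\qquad Yz^{-2}\{d\,\Phi-2m\xi(1-\xi)\Phi'\},\qquad-(\operatorname{tr}A)\xi-Yz^{-1}D\xi.$$

In both cases $\operatorname{tr}A=(\operatorname{tr}A)Y/z$. So (4.7) implies

$$\xi\Phi=\beta_1\Phi+\beta_2\,\xi(1-\xi)\Phi'+z\,\Psi(\xi)$$

for constants $\beta_1,\beta_2$ and a polynomial $\Psi$. This is an identity between rational functions of $z$. Replacing $z$ by $e^{2\pi i/m}z$ leaves $\xi$ unchanged, so $\Psi=0$. By Assumption 1, $(2m-e)/(4m)$ lies strictly between 0 and 1, and is thus a simple root of $\Phi$. Evaluating there gives $\beta_2=0$. This leaves $\xi\Phi=\beta_1\Phi$, which is impossible.

(c) Put $e_j=\omega^2\xi^j$. The transforms of the even members of $\mathcal T$ are spanned by

$$\xi,\qquad\xi^2,\qquad t_1=4(5e_2-8e_3),\qquad t_2=32(3e_3-4e_4).$$

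Modulo these, $\hat k_1=-8(5e_3-8e_4)$ equals $5e_2$. All inner products follow from $\omega^4\xi=1-\xi$, from $\int\omega^2\xi=\int\xi$, and from

$$\int\omega^l\xi^{j+1}=\Big(1-\frac{l+1}{4j}\Big)\int\omega^l\xi^j,\qquad l=0,2.$$

After their projections on the span of $\xi,\xi^2$ are removed, $e_2,t_1,t_2$ have Gram matrix

$$\frac{\|\xi\|^2}{1008}\begin{pmatrix}11&-122&-120\\-122&1628&2358\\-120&2358&6330\end{pmatrix}.$$

In the integer matrix, the Schur complement of the lower $2\times2$ block is $42609/56489$. Multiplying by $25/1008$ gives the result. $\square$

Both lower bounds come from comparing one kernel at two points.

**Proposition 4.4.** *Let $K$ run through a sequence in $\mathcal K(M)$, and put $w_x=(\Lambda_x-k)/b^2$. Fix $x,x'\in U$. Suppose that $w_x$ and $w_{x'}$ converge as distributions to $w$ and $w'$. Suppose also that, for each ball, they are uniformly bounded as functionals on the $C^{2m}$ functions supported in that ball. Then $w'-w\circ Q\in\mathcal T$ for some orthogonal $Q$.*

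*Proof.* By (2.1) we may write

$$\Lambda_x(u)=a_0(bu)h(\theta_0(bu)/b),\qquad\Lambda_{x'}(u)=a_1(bu)h(\theta_1(bu)/b).$$

The $\theta_j$ fix $0$ and are diffeomorphisms near $0$, with uniform bounds. Both $\Lambda_x$ and $\Lambda_{x'}$ are bounded in $H^m$ and tend to $k$ as distributions, hence locally uniformly. In particular $a_j(0)h(0)\to k(0)>0$. So $|a_0(0)|\ge c$ and $a_1(0)/a_0(0)\to1$.

On a fixed ball about $0$, the functions $\Theta=\theta_0^{-1}\circ\theta_1$ and $\alpha=a_1/(a_0\circ\Theta)$ are therefore bounded in $C^{2m+1}$. We can now eliminate $h$:

$$\Lambda_{x'}(u)=\alpha(bu)\,\Lambda_x\big(\Theta(bu)/b\big).\tag{4.8}$$

Along a subsequence, the derivative of $\Theta$ at $0$ tends to an invertible matrix $Q$. Then $k=k\circ Q$, and the formula for $\hat k$ shows that $Q$ is orthogonal. On bounded sets, Taylor's formula gives

$$\alpha(bu)=1+p(u)+O(b^3),\qquad|\Theta(bu)/b|^2=|u|^2+2s(u)+O(b^3|u|^2),$$

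with $p,s$ as in Proposition 4.3. The largest absolute coefficient $\nu$ of $p$ and $s$ tends to $0$.

Since $k$ is radial and $k(e^tu)=k(u)+tDk(u)+O(t^2)$, (4.8) becomes, on bounded sets,

$$b^2\big\{w_{x'}(u)-\alpha(bu)\,w_x(\Theta(bu)/b)\big\}=pk+s|u|^{-2}Dk+O(\nu^2+b^3).\tag{4.9}$$

Integrate the second term in braces against a smooth test function $\varphi$. A change of variables gives $\int w_x\varphi_n$, where $\varphi_n\to\varphi\circ Q^{-1}$ in $C^{2m}$, with supports in a fixed ball. So the expression in braces tends to $w'-w\circ Q$ as a distribution.

By Proposition 4.3(a), finitely many test functions determine the coefficients of $p$ and $s$. Thus (4.9) gives $\nu\le C(b^2+\nu^2)$, whence $\nu=O(b^2)$. Divide (4.9) by $b^2$ and pass to the limit, using that $\mathcal T$ is finite dimensional. $\square$

**Proof of Theorem 3.1.** Suppose that $b^{-2}S_n(K)\to\ell<\infty$ along a subsequence. By Proposition 4.2,

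$$\limsup\|w_x-k_{P(x)}\|\le\ell\|k\|\qquad\text{for every }x\in U.$$

Fix one point $x$, and pass to a subsequence on which $w_x$ converges weakly in $L^2$ to some $w$. Let $\mathcal T'$ be the span of $\mathcal T$ and all the $k_A$. Both spaces are invariant under orthogonal maps, since $k_A\circ Q=k_{Q^TAQ}$. Choose $A$ so that the projection of $w$ on $\mathcal T'$ lies in $k_A+\mathcal T$.

Now let $x'\in U$ be arbitrary, and let $w'$ be a weak limit of $w_{x'}$ along a further subsequence. By Proposition 4.4, the projection of $w'-k_{P(x')}$ on $\mathcal T'$ lies in $k_{Q^TAQ-P(x')}+\mathcal T$ for some orthogonal $Q$. Consequently

$$\ell\|k\|\ge\|w'-k_{P(x')}\|\ge\|k\|\,\|Q^TAQ-P(x')\|_*.$$

As $A$ does not depend on $x'$, we have $\ell\ge R$.

For attainment, let $A$ and $Q_x$ be minimizers in (3.2). Let $pk+V\cdot\nabla k$ be the projection of $k_{P(x)-Q_x^TAQ_x}$ on $\mathcal T$, with the coefficients of $p$ and $V$ chosen bounded in $x$. Put

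$$h=k+b^2k_A,\qquad\alpha_x(v)=1+b^2p(v/b),\qquad\Theta_x(v)=Q_x\{v+b^3V(v/b)\}.$$

The polynomials $\alpha_x$ and $\Theta_x$ have bounded coefficients. Define

$$K(x,\gamma_x(v))=b^{-d}\,\frac{\chi(2v)}{\chi_x(v)}\,\alpha_x(v)\,h\big(\Theta_x(v)/b\big),\qquad|v|\le r,\tag{4.10}$$

and let $K(x,\cdot)$ vanish elsewhere. To obtain $\theta(x,\cdot)$ on all of $\Omega$, join $\Theta_x\circ\gamma_x^{-1}$ to its linear part at $x$ with the cutoff $\chi\circ\gamma_x^{-1}$. If $r$ is small, then $K\in\mathcal K(M)$ for a fixed $M$, and $K_x$ is localized.

We have $\Lambda_x(u)=\chi(2bu)(1+b^2p(u))\,h\big(Q_x(u+b^2V(u))\big)$. The maps $u\mapsto u+tb^2V(u)$, $0\le t\le1$, are uniformly bi-Lipschitz on $|u|\le r/b$. Taylor's formula and the weighted $H^2$ bounds on $k$ and $k_A$ therefore give, in $L^2$ and uniformly in $x$,

$$\Lambda_x=k+b^2\big(k_{Q_x^TAQ_x}+pk+V\cdot\nabla k\big)+o(b^2).$$

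Proposition 4.2 now yields $b^{-2}S_n(K)\to R$.

When $d=1$, (3.2) reduces to $R=\frac12\|1\|_*\operatorname{osc}_UP$, and Proposition 4.3(c) gives $c_*$. $\square$

**Proof of Theorem 3.2.** Suppose $B_n(K)=o(b^2)$ along a subsequence. Let $\varphi\in C^{2m}$ be supported in a fixed ball. Define $f$ near $x$ by

$$f(\gamma_x(v))=\lambda b^{-d/2}\,\frac{\varphi(v/b)\,\chi_x(v)}{|\gamma_x'(v)|^d\,\rho(\gamma_x(v))},$$

and put $f=0$ elsewhere. Then $\|f\|_{H^{2m}}\le C\|\varphi\|_{C^{2m}}$, and $\int gf\,d\mu=\lambda b^{-d/2}\int(Z_xg)\varphi$ for every $g$. Proposition 4.1(c) gives

$$\Big|\int(\Lambda_x-\Gamma_x)\varphi\Big|\le C\{B_n(K)+\eta_n+e^{-c/b}\}\|\varphi\|_{C^{2m}}=o(b^2)\|\varphi\|_{C^{2m}}.$$

Thus Proposition 4.4 applies to any $x,x'$, with $w=k_{P(x)}$ and $w'=k_{P(x')}$. It shows that $\|P(x')-Q^TP(x)Q\|_*=0$ for some $Q$. Hence $R=0$.

For these $f$ we also have $\|f\|_b\le C\lambda\|\varphi\|_{C^{2m}}$. The exact bias of $\tilde f$ therefore differs from $\tilde B$ by at most $C\eta_n\lambda b^{-d/2}\|\varphi\|_{C^{2m}}$, and the same argument covers it. $\square$

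By Proposition 4.3(b), $R=0$ exactly when the eigenvalues of $P$ are constant on $U$. The next proposition is the known geometric fact mentioned in Section 1.

**Proposition 4.5.** *Let $q$ be positive and $C^4$ on a convex open set. The eigenvalues of $P$ are constant if and only if $q$ has one of the forms (2.2). Two such functions coincide if their derivatives of orders $0$, $1$ and $2$ agree at one point. The eigenvalues of $P$ for $\gamma^*q$ at $v$ are those for $q$ at $\gamma(v)$.*

*Proof.* A Möbius map fixing $0$ becomes a similarity on conjugation by the inversion. It is therefore orthogonal if its scale factor is $1+O(|v|^2)$. So any Möbius $\gamma$ with $\gamma(0)=x$ and $\gamma^*q=1+O(|v|^2)$ equals $\gamma_x\circ Q$ for an orthogonal $Q$. With (4.4), this proves the last assertion.

For the first form in (2.2), $P=(2c_0c_2-\frac12|c_1|^2)I$. For $q=c\operatorname{dist}(\cdot,L)$, the eigenvalue $c^2/2$ has multiplicity $\operatorname{codim}L-1$, and the others equal $-c^2/2$. This proves sufficiency.

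Conversely, suppose the eigenvalues $\pi_1,\dots,\pi_d$ are constant. Replace $q$ by a rotation of $q_x$, so that at the origin $q=1$, $\nabla q=0$ and $\nabla^2q=\operatorname{diag}(\pi_i)$. With subscripts on $q$ denoting derivatives, at the origin

$$\partial_lP_{ij}=q_{ijl},\qquad\partial_l^2P_{ii}=q_{iill}+\pi_i\pi_l-\pi_l^2.$$

Along the $l$th axis, $P$ is a conjugate of $\operatorname{diag}(\pi_i)$ by a $C^2$ curve of orthogonal matrices starting at $I$. Let $X$ be the initial velocity of that curve. One differentiation gives $q_{ijl}=X_{ij}(\pi_j-\pi_i)$. By symmetry, $q_{ijl}=0$ unless $\pi_i,\pi_j,\pi_l$ are all distinct. A second differentiation gives

$$q_{iill}+\pi_i\pi_l-\pi_l^2=2\sum_{j:\pi_j\ne\pi_i}\frac{q_{ijl}^2}{\pi_j-\pi_i}.$$

Subtract the same identity with $i$ and $l$ exchanged, divide by $(\pi_i-\pi_l)^2$, and sum over $l$ with $\pi_l\ne\pi_i$. The result is Cartan's identity

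$$\sum_{l:\pi_l\ne\pi_i}\frac{\pi_i^2-\pi_l^2}{(\pi_i-\pi_l)^2}=2\sum_{j,l}\frac{q_{ijl}^2}{(\pi_i-\pi_l)(\pi_j-\pi_i)(\pi_j-\pi_l)}=0.$$

The double sum runs over indices with three distinct eigenvalues, and vanishes by antisymmetry in $j,l$. Choosing $|\pi_i|$ maximal shows that every eigenvalue is $\pm\pi_i$. There are at most two distinct values, so all $q_{ijl}$ vanish.

In the original coordinates, this says that $\nabla^3q_x(0)=0$ for every $x$. Now $\nabla^3q_x(0)$ is $q(x)^2\nabla^3q(x)$ plus a fixed polynomial in $q,\nabla q,\nabla^2q$ at $x$. Along any segment, $(q,\nabla q,\nabla^2q)$ therefore solves a fixed smooth ordinary differential equation. This proves uniqueness.

The examples above realize every admissible list of eigenvalues, and both families in (2.2) are closed under $\gamma^*$. By (4.4), some function of the form (2.2) thus agrees with $q$ to second order at a chosen point. Its square is a polynomial. Along each segment from that point it agrees with $q$ as long as it stays positive, and hence, by continuity, throughout. $\square$

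**Proof of Theorem 3.3.** The first assertion follows from Propositions 4.3(b) and 4.5.

For the second, fix $x'\in U$ and take $r$ small. Proposition 4.5 gives orthogonal matrices $Q_x$ with $q_x=q_{x'}\circ Q_x$ on $|v|\le2r$. So $\Gamma_x$ and $\Gamma_{x'}\circ Q_x$ both satisfy (4.6), with the same coefficient. Subtract the equations and test against the difference. This gives

$$\|\Gamma_x-\Gamma_{x'}\circ Q_x\|_{H^m}=O(e^{-c/b}).$$

Use (4.10) with $h=\Gamma_{x'}$, $\alpha_x=1$ and $\Theta_x=Q_x$. Localization of $G_{x'}$ gives condition 3, and $\|K_x-G_x\|_b=O(e^{-c/b})$. Proposition 4.1 now yields $S_n+B_n=O(\eta_n+e^{-c/b})$. $\square$

**Proof of Theorem 3.4.** For a quadratic $q$ we have the operator identity

$$q^{m+1/2}\frac{d^{2m}}{dt^{2m}}\,q^{m-1/2}=\prod_{j=1}^m\Big\{\Big(q\frac d{dt}\Big)^2-(j-\tfrac12)^2\kappa\Big\}.$$

For $q(t)=\kappa^{1/2}t$, $\kappa>0$, it is checked on powers of $t$. Every quadratic with $\kappa>0$ is locally a transform $\gamma^*q$ of this one, so (4.3) gives the identity whenever $\kappa>0$. Both sides are analytic in the coefficients of $q$, so it holds in general. It follows that

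$$(-1)^m\lambda\,\partial_t^{2m}K^0(x,t)+\rho(t)K^0(x,t)=\delta_x(t).$$

By symmetry of $K^0$, each $v_{e,j}$ solves the homogeneous equation on $(0,1)$.

We next check that $N_0$ is invertible; the other end is symmetric. On the positive half line, $h$ is a sum of $m$ decaying exponentials. These converge as $b\to0$ to those of $k=\sum_lA_le^{\zeta_lu}$, where the $\zeta_l$ are distinct and no $A_l$ vanishes. Hence

$$b^{1+i+j}q(0)^{1+i+j-2m}(N_0)_{ij}\to(-1)^jk^{(i+j)}(0+).$$

Let $(z_j)$ be a null vector of the limit, and put $g=\sum_j(-1)^jz_jk^{(j)}$ on $(0,\infty)$. Then $(-1)^mg^{(2m)}+g=0$, and $g^{(i)}(0+)=0$ for $m\le i<2m$. Integration by parts gives $\int_0^\infty\{g^2+(g^{(m)})^2\}=0$. The polynomial $\sum_j(-1)^jz_j\zeta^{j-m}$ has degree less than $m$ and so vanishes at all $m$ points $\zeta_l$ only if $z=0$. The limit is therefore invertible.

These estimates give

$$|\partial_t^iK^1(x,t)|\le Cb^{-1-i}e^{-c|t-x|/b},\qquad i<2m.\tag{4.11}$$

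At $t=e$, the term of (2.4) indexed by $e$ cancels the derivatives of $K^0_x$ of orders $m,\dots,2m-1$. The other term is exponentially small there. On integrating by parts, we find that $K^1_x$ satisfies the equation for $G_x$ in (4.2) up to $O(e^{-c/b})\|g\|_b$. Thus $\|K^1_x-G_x\|_b=O(e^{-c/b})$ for $0<x<1$, and at the ends by continuity. For $x\in U$ the same holds for $K^0_x$. The bounds on $S_n$ and $B_n$ follow from Proposition 4.1.

For the bias on $[0,1]$, put $g=W_x-G_x$. Sobolev's inequality gives

$$\sup|g^{(m-1)}|\le Cb^{1/2-m}\|g\|_b\le C\eta_nb^{-m}.$$

One integration by parts then yields $\lambda|J(g,f)|\le C\eta_nb^m\|f\|_{H^{2m}}$, which proves the bound for $\hat f$. The bound for $\tilde f$ follows from the midpoint rule and (4.11) with $i\le2$. $\square$

## 5. Concluding remarks

The constant $c_*$ in (1.3) is small, which is consistent with the good agreement between splines and kernels seen in practice. The theorems show that, for a nonexceptional design, this agreement nevertheless stops at order $b^2$ within the class (2.1). To go further one must leave the class, for instance by letting the shape $h$ vary with $x$. Proposition 4.2 gives the first correction required.

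Our lower bounds concern the variance of the difference and the worst case bias. They do not exclude a closer match of the covariance functions alone, or of the biases at one particular $f$. Boundary kernels for the exceptional designs have been obtained here only for $d=1$.
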